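# A minimax optimal algorithm for $k$-wise independent sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sampler that evaluates an unknown Hölder density at most $n$ times cannot return more than $n$ exactly independent samples from it. Many Monte Carlo guarantees, however, involve only a few samples at a time. We ask how many exact samples the same budget buys if only every $k$ of them must be independent. For $s$-Hölder densities on $[0,1]^d$ bounded away from zero, and every fixed $k\ge2$, the answer is of order
$$n^{\,1+s/\max\{d/2,\ d-sk/(k-1)\}},$$
with no logarithmic factor. It is attained by a sampler that chooses all its evaluation points in advance. We also determine the dependence on the lower bound of the density. If the density may vanish, the answer is $n^{1+s/d}$.

## 1 Introduction

Independent samples are valued for the formulas they satisfy, and many of these formulas need little independence. The variance of an average and the mean integrated squared error of a kernel estimator depend only on the laws of pairs. The $k$-th moment of an average and the mean of a U-statistic of order $k$ depend only on the laws of $k$-tuples. If every $k$ samples are independent with density $f$, these quantities are exactly the same as for an i.i.d. sample. When $f$ is expensive to evaluate, it is natural to ask how much of the budget pays for the remaining independence.

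### 1.1 Sampling with limited independence

Adaptive rejection sampling, as formalized by Achdou, Lam, Carpentier and Blanchard (2019), spends each of its $n$ evaluations on one proposal. Its loss compares the number of accepted points with $n$, and a sampler with dependent outputs gets no credit.

We keep the hard budget and the requirement of exactness, and we make the order of independence a parameter. Let $N_k(n)$ be the largest number of exactly $k$-wise independent samples obtainable from $n$ evaluations. Can it be much larger than $n$? Does its exponent depend on $k$? Both answers are yes.

### 1.2 Literature review

**Closely related works.** Erraqabi et al. (2016) obtained $n-o(n)$ samples from $n$ evaluations of a Hölder density. For $s\le1$ and densities bounded below, Achdou et al. (2019) showed that the minimax number of rejections is $n^{1-s/d}$ up to logarithms. Squeeze functions let a sampler accept some proposals without evaluating $f$ (see Gilks and Wild, 1992). Devroye (1989) showed that $N$ i.i.d. samples can have expected cost $o(N)$ on several univariate classes, including Lipschitz densities. His cost is random. Under a hard budget, full independence cannot yield more than $n$ samples (Theorem 6).

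The acceptance-complement method of Kronmal and Peterson (1981), recently revisited by Devroye (2026), replaces a rejected proposal by a draw from a known minorant of $f$. It is the last step of our algorithm.

**Other related works.** Chewi et al. (2022) and Holzmüller and Bach (2025) study the number of evaluations needed to build a good envelope or to draw one approximate sample. Sample amplification (Axelrod et al., 2020) enlarges a given sample, up to an error in total variation. One of our two regimes corresponds to the optimal error $n^{-1/2-s/d}$ of randomized integration (Bakhvalov, 1959). Sharing a budget between resolutions is the principle of multilevel Monte Carlo (Heinrich, 1998).

Limited independence is classically used to save random bits for a known law (Joffe, 1974; Chor and Goldreich, 1989). We borrow three ideas from that literature.

- Random polynomials over a finite field have $k$-wise independent values (Joffe, 1974), and such values can form large clusters (see Knudsen and Stöckel, 2015).
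- Small low-order biases can be cancelled by mixing in another law (Alon et al., 2007; O'Donnell and Zhao, 2018).
- Duality produces $k$-wise independent bits whose sum is confined to a short range (Boppana et al., 2019; see also Benjamini et al., 2012).

To our knowledge, the number of density evaluations needed for $k$-wise independent sampling has not been studied.

### 1.3 Our contributions

We introduce Limited Independence Multilevel Sampling (LIMS). For every $s>0$, $d\ge1$ and fixed $k\ge2$:

- LIMS is *exact*, never exceeds its budget, and can make all its evaluations in parallel.
- It returns the *number of samples stated in the abstract*. A single formula covers every lower bound on the density, including zero.
- It is *minimax optimal up to a constant*, even among adaptive samplers that meet the budget only in expectation.

Section 2 states the problem, Section 3 presents the algorithm, and Section 4 gives the matching bound. Section 5 discusses the rates, large $k$, and unnormalized targets. The appendices contain all proofs.

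## 2 Setting

### 2.1 Description of the problem

A sampler has a random seed and can evaluate an unknown probability density $f$ on $[0,1]^d$ at adaptively chosen points. It stops almost surely and returns $X_1,\dots,X_N$, where $N$ is fixed. It has *budget* $n$ if it always makes at most $n$ evaluations. It is *non-adaptive* if its evaluation points depend only on the seed. Other computation is free.

**Definition 1 ($k$-perfect sampler).** A sampler is $k$-perfect on a class $\mathcal F$ if, for every $f\in\mathcal F$, any $k$ or fewer of $X_1,\dots,X_N$ are independent with density $f$.

**Definition of the yield.** The minimax yield $N_k(n)$ is the supremum of $N$ over $k$-perfect samplers on $\mathcal F$ with budget $n$. It is nonincreasing in $k$.

### 2.2 Assumptions

Let $s,H>0$, $0\le c<1$ and $\ell=\lceil s\rceil-1$.

**Assumption 2.**
- The function $f$ is $(s,H)$-Hölder: it is $C^\ell$, and each partial derivative $F$ of order $\ell$ satisfies $|F(x)-F(y)|\le H\|x-y\|_\infty^{s-\ell}$.
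- We have $f\ge c$ on $[0,1]^d$.

We take $\mathcal F=\mathcal F(s,H,c,d)$ to be the class of densities satisfying Assumption 2. Its parameters are known.

**Remarks.** For $s\le1$ and $c>0$, this is the class of Achdou et al. (2019), with a non-strict lower bound. Throughout,
$$\alpha=\frac sd,\qquad \kappa=\frac k{k-1}\in(1,2],\qquad \gamma=\frac1{\max\{1/2,\ 1-\kappa\alpha\}}\in(1,2],$$
and
$$\Psi_k(n,c)=n^{1+\alpha}\,(1+c\,n^\alpha)^{\gamma-1}.$$
The letter $C$ denotes constants that may change from line to line. Unless stated otherwise, they depend only on $s,H,d,k$.

## 3 The LIMS Algorithm

LIMS writes $f$ as a coarse interpolant plus corrections at finer scales. Most corrections are never computed. A correction that is computed is applied in amplified form, so that it is right on average. The dependence this creates is cancelled exactly up to order $k$.

### 3.1 Description of the algorithm

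Let $K_j=2^{jd}$ and $D=(\ell+1)^d$. Lemma 8 constructs a piecewise polynomial interpolant $f_j$ on the $K_j$ dyadic cubes of side $2^{-j}$. For a constant $A=A(s,H,d)$,
$$\|f-f_j\|_\infty\le AK_j^{-\alpha},\qquad f_j-f_{j-1}=\frac1{DK_j}\sum_{v}a_v\phi_v,\qquad |a_v|\le AK_j^{-\alpha}.\tag{1}$$
Here $v$ ranges over $DK_j$ *atoms* of level $j$. The $\phi_v$ are known densities whose average is the constant $1$. Computing one $a_v$ takes $2D$ evaluations.

**Definition 3 (Lazy generator).** Let $V$ be finite, $0<\varepsilon\le1$, and let $\eta\in[-\varepsilon,\varepsilon]^V$ be unknown. A lazy generator of length $m$ and alarm probability $p$ is a randomized procedure that receives a bit, the *alarm*, and returns $m$ pairs $(v,\sigma)\in V\times\{\pm1\}$, subject to two conditions.
- If the alarm is $0$, it reads no entry of $\eta$. Otherwise it reads at most $k$ entries, at positions that do not depend on $\eta$.
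- If the alarm is Bernoulli$(p)$, the pairs are $k$-wise independent with law $(1+\sigma\eta_v)/(2|V|)$.

We use two such generators (Lemmas 10 and 11).

- The *coin generator* has $|V|=1$, any length $m$, and $p\le C(\varepsilon+(\varepsilon\sqrt m)^\kappa)$.
- The *cluster generator* has length $m=2|V|$, a power of two with $m\ge\varepsilon^{-1/(k-1)}/C$, and $p\le C\varepsilon$.

Finally, we call $B$ bits *rationed* Bernoulli$(p)$ if they are $k$-wise independent Bernoulli$(p)$ and their sum never exceeds $30\max\{k,Bp\}$. Such bits exist by Lemma 9.

**Initialization.** Choose a level $j_0$ and put $\nu=K_{j_0}$, which will be proportional to $n$. Set
$$x_j=c^{1/\alpha}K_j,\qquad \omega=x_{j_0}.$$
Suppose first that $\omega\ge\omega_0$, a large constant. Let $j_1$ be the least $j$ with $x_j\ge\omega^\gamma$, and set
$$M=\nu\,\omega^{\alpha\gamma},\qquad N=\lceil M/c\rceil.$$
A level $j_0<j\le j_1$ is a *coin level* if $x_j\le\omega^{\gamma/\kappa}$, and a *cluster level* otherwise. Define
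$$G_j=\frac1\omega\times\begin{cases}x_j^{1-\alpha}+x_j\big(\omega^{1+\alpha\gamma}x_j^{-1-2\alpha}\big)^{\kappa/2}&\text{at a coin level},\\[2pt] \big(x_j+\omega^{1+\alpha\gamma}\big)\,x_j^{-\kappa\alpha}&\text{at a cluster level},\end{cases}$$
$$w_j=\frac{G_j^{1/3}}{2\sum_{j_0<i\le j_1}G_i^{1/3}},\qquad \varepsilon_j=\frac{2Ax_j^{-\alpha}}{w_j},\qquad \eta_v=\frac{2a_v}{c\,w_j}.$$
By (1), $|\eta_v|\le\varepsilon_j$ for each atom $v$ of level $j$.

The atoms of level $j$ are arranged in $T_j$ groups, each of which plays the role of $V$.

- At a coin level, each atom is a group. We use the coin generator for $\varepsilon_j$, with length $m_j=\lceil M/K_j\rceil$.
- At a cluster level, we use the cluster generator for $\varepsilon_j$, whose length we call $m_j$. We list each atom $\max\{1,m_j/(2K_j)\}$ times and cut the list into $T_j=\max\{2DK_j/m_j,D\}$ groups of size $m_j/2$. This is possible because $m_j$ and $K_j$ are powers of two.

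Let $p_j$ be the alarm probability at level $j$. An extra level $\infty$ handles the remainder $f-f_{j_1}$. It has $w_\infty=1/2$, $T_\infty=m_\infty=1$ and $p_\infty=4Ax_{j_1}^{-\alpha}$.

**Algorithm 1 (LIMS).** Start with $N$ empty slots.

1. *Labels.* Mark slots as active using rationed Bernoulli$(c)$ bits. Independently give each active slot a level $j$ with probability $w_j$, and a uniform group of that level.
2. *Batches.* Cut the slots of each group of level $j$ into batches of size $m_j$. The last batch may be incomplete.
3. *Alarms.* Independently for each level, draw $B_j=\lfloor T_j+60M/m_j\rfloor$ rationed Bernoulli$(p_j)$ bits. Give a different bit to each batch.
4. *Finite levels.* Run the generator of each batch with its alarm and fresh randomness. Assign its outputs to the slots in order. A slot with pair $(v,+1)$ receives a fresh draw from $\phi_v$. A slot with pair $(v,-1)$ stays empty.
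5. *Level $\infty$.* Each slot of this level draws a uniform point $X$. Without an alarm, it keeps $X$ with probability $1/2$. With an alarm, it keeps $X$ with probability $\frac12+2(f-f_{j_1})(X)/(c\,p_\infty)$.
6. *Completion.* Fill all empty slots with independent draws from the density proportional to $g=f_{j_0}-c/2$.

If $\omega<\omega_0$, which includes the case $c=0$, LIMS runs the following simpler procedure.

**Algorithm 2 (One level).** Assume $p:=2A\nu^{-\alpha}<1$, and put $g=(f_{j_0}-p/2)_+$. Give $N=\lceil\nu^{1+\alpha}\rceil$ slots rationed Bernoulli$(p)$ alarms. A slot with an alarm draws a uniform $X$ and keeps it with probability $(f-g)(X)/p$. Fill all empty slots with independent draws from the density proportional to $g$.

### 3.2 Guarantee on the yield of LIMS

**Theorem 4.** *Let $k\ge2$. There are $C$ and $n_0$, depending only on $s,H,d,k$, such that the following holds for all $n\ge n_0$ and $0\le c<1$. For a suitable $j_0$, LIMS is a non-adaptive $k$-perfect sampler on $\mathcal F$ with budget $n$, and*
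$$N\ge\Psi_k(n,c)/C .$$

The proof is in Appendix A.

**Sketch of the proof.** Fix $c>0$ and ignore the weights $w_j$. At a resolution of $K$ cubes, the corrections have size $\varepsilon\approx K^{-\alpha}$. Stopping there leaves a remainder that costs $N\varepsilon$ evaluations, so we want $K$ as large as possible.

A cluster level costs $(K+N)\varepsilon^\kappa$. The first term is affordable as long as $K^{1-\kappa\alpha}\le n$. The second term can be too large at coarse resolutions, and there the coin generator takes over. At $K\approx n$ it requires $N\le n^{1+2\alpha}$. The two constraints lead to $K_{j_1}\approx n^\gamma$ and $N\approx n^{1+\alpha\gamma}$. The costs of the levels are bounded by geometric sequences, so no logarithm appears.

## 4 Minimax Bound on the Yield

**Theorem 5.** *Let $k\ge2$ and $n\ge1$.*

*(a) For all $H>0$ and $0\le c<1$, we have $N_k(n)\le Cn^{1+\alpha\gamma}$, where $C$ may also depend on $c$.*

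*(b) There is $H_0=H_0(s,d)$ such that, for $H\ge H_0$ and $0\le c\le1/2$,*
$$N_k(n)\le C\,\Psi_k(n,c),$$
*with $C$ independent of $c$.*

*Both bounds also hold for samplers making at most $n$ evaluations in expectation.*

Part (a) matches Theorem 4 for each fixed $c>0$, and part (b) matches it uniformly in $c$. Some condition on $H$ is needed in (b): for $s\le1$, every density in $\mathcal F$ is at least $1-H$. The proof is in Appendix B.

**Sketch of the proof.** Among $K$ cubes, some cube is evaluated with probability $p\lesssim n/K$. Adding a bump there raises the expected number of outputs in that cube by a proportion of order $K^{-\alpha}$. The whole increase must occur on the event of probability $p$.

Pairwise independence fixes the variance of the count, which gives $N\lesssim n^{1+2\alpha}$. Independence of order $k$ fixes its $k$-th factorial moment. Apart from $k-1$ outputs, the rare event can therefore carry only a proportion $p^{1/\kappa}$ of the mean. Choosing $K$ so that $p^{1/\kappa}$ is a small multiple of $K^{-\alpha}$ gives the other exponent.

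## 5 Discussion

For fixed $c>0$, the rate changes form at $s/d=(k-1)/(2k)$. Above this value, the yield is $n^{1+2s/d}$, and independence of order $k$ costs only a constant factor more than pairwise independence. For $s<d/3$, the exponents for $k=2,3,4,\dots$ are all different. For Lipschitz densities, the exponents of $N_k(n)$ are as follows.

| $d$ | $k=2$ | $k=3$ | $k=4$ | $c=0$, $H\ge H_0$, any fixed $k\ge2$ |
|---|---|---|---|---|
| 1 | 3 | 3 | 3 | 2 |
| 3 | 5/3 | 5/3 | 8/5 | 4/3 |
| 5 | 4/3 | 9/7 | 14/11 | 6/5 |

A positive lower bound on the density thus changes the exponent for every $s$, $d$ and fixed $k\ge2$. Without it, the order of independence hardly matters until it is comparable to the budget.

**Theorem 6.** *The following hold for $n\ge n_0$, where $C$ and $n_0$ depend only on $s,H,d$.*

*(a) If $2\le k\le n/60$, then $N_k(n)\ge n^{1+\alpha}/C$. If also $c=0$ and $H\ge H_0$, then $N_k(n)\le Cn^{1+\alpha}$.*

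*(b) If $k>n$, then $n-C\le N_k(n)\le n$.*

The lower bound in (b) is a direct application of the acceptance-complement method. The upper bound justifies $n$ as the benchmark for fully independent samples.

The completion step uses $\int f=1$. If the normalization is unknown, the exponent of Theorem 4 is still attained with a budget in expectation. In the next statement, the bound $1/2$ is only a choice of scale.

**Proposition 7.** *Let $c>0$ and $k\ge2$. There is a sampler which, for every $(s,H)$-Hölder function with $c\le f\le1/2$, returns $N$ exactly $k$-wise independent samples from $f/\int f$. It uses at most $CN^{1/(1+\alpha\gamma)}$ evaluations in expectation, where $C$ may depend on $c$.*

Both results are proved in Appendix C.

The outputs of LIMS can form clusters, and the exponential tail bounds of i.i.d. samples are not guaranteed. Our constants in Theorem 4 grow quickly with $k$. We have not optimized them, and we make no claim about performance at small budgets.

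## 6 Conclusion

We determined, up to constants, how many exactly $k$-wise independent samples can be drawn with $n$ evaluations of a Hölder density, for every fixed $k\ge2$. The answer is always superlinear in $n$, and it can be reached without adaptivity. For rough positive densities, each further order of independence has a polynomial price. Our results do not give the sharp yield when $c>0$ and $k$ grows with $n$, nor in the window $n/60<k\le n$.

## Appendix A. Proof of Theorem 4

### A.1 Interpolation and rationed bits

**Lemma 8.** *There are interpolants $f_j$ and densities $\phi_v$ satisfying (1) for every $(s,H)$-Hölder $f$. At each level, the $\phi_v$ average to $1$ and do not depend on $f$. The restriction of $f_j$ to a cube of level $j$ is determined by $D$ evaluations, and each $a_v$ by $2D$ evaluations, at points that do not depend on $f$.*

**Proof.** On each cube of level $j$, interpolate $f$ by a polynomial of degree at most $\ell$ in each variable, on a rescaled copy of a fixed tensor grid of $D$ interior points. This operator reproduces polynomials of total degree $\ell$, and its norm on bounded functions depends only on $\ell,d$. Taylor's formula gives $\|f-f_j\|_\infty\le C(s,d)H2^{-js}$.

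The $D$ tensor Bernstein polynomials of degree $\ell$ on the cube are nonnegative, sum to $1$ there, and each have integral $1/(DK_j)$. Extend them by zero and multiply them by $DK_j$ to obtain the $\phi_v$. Let the $a_v$ be the Bernstein coefficients of $f_j-f_{j-1}$ on the cube. They depend on the grids of the cube and its parent. By equivalence of norms and scaling, $|a_v|\le C(s,d)\|f_j-f_{j-1}\|_\infty$. ∎

**Lemma 9.** *Let $B,k\ge1$, $p\in[0,1]$ and $\lambda=\max\{k,Bp\}$. There exist $B$ $k$-wise independent Bernoulli$(p)$ bits whose sum is always at most $30\lambda$.*

**Proof.** If $B\le30\lambda$, take independent bits. Otherwise we may assume $p=\lambda/B<1/30$, since independent thinning then gives every smaller parameter. For $z\in\{0,1\}^B$, put
$$|z|=\sum_iz_i,\qquad e_r(z)=\sum_{|S|=r}\prod_{i\in S}(z_i-p).$$
It suffices to find a law on $\{|z|\le30\lambda\}$ under which $e_1,\dots,e_k$ have mean zero. After a uniform permutation of the coordinates, every product $\prod_{i\in S}(z_i-p)$ with $1\le|S|\le k$ then has mean zero, which is the claim.

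Suppose no such law exists. By separation of convex sets, some $P=\sum_{r=1}^kb_re_r$ is positive on $\{|z|\le30\lambda\}$. Take expectations and norms under i.i.d. Bernoulli$(p)$ coordinates, and normalize $\|P\|_2=1$. The $e_r$ are centered and orthogonal, and
$$\|e_r\|_2^2=\binom Br\big(p(1-p)\big)^r\ge\Big(\frac{\lambda}{2r}\Big)^r\ge2^{-k}.$$
Hence $|b_r|\le2^{k/2}$, and
$$|P(z)|\le2^{k/2}\prod_i(1+|z_i-p|)\le2^{k/2}e^\lambda2^{|z|}.$$
Since $\mathbb E\,16^{|z|}\le e^{15\lambda}$, we get $\|P\|_4\le e^{6\lambda}$. Hölder's inequality $\|P\|_2^2\le\|P\|_1^{2/3}\|P\|_4^{4/3}$ then gives $\|P\|_1\ge e^{-12\lambda}$.

On the other hand, $\mathbb EP=0$ and $\mathbb Ee^{|z|}\le e^{2\lambda}$. By Cauchy–Schwarz and Markov's inequality,
$$\|P\|_1=2\,\mathbb E(-P)_+\le2\,\mathbb P(|z|>30\lambda)^{1/2}\le2e^{-14\lambda}.$$
This is a contradiction, as $\lambda\ge1$. ∎

### A.2 The two lazy generators

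**Lemma 10 (Coin generator).** *For $|V|=1$, $m\ge1$ and $0<\varepsilon\le1$, there is a lazy generator of length $m$ with $p\le C(k)\big(\varepsilon+(\varepsilon\sqrt m)^\kappa\big)$.*

**Proof.** Write $\chi_S=\prod_{i\in S}\sigma_i$. We need $\mathbb E\chi_S=\eta^{|S|}$ for $1\le|S|\le k$.

We first recall an argument of O'Donnell and Zhao (2018, Section 3.1): *if $\sum_{1\le|S|\le k}z_S^2\le e^{-2k}$, then some law on $\{\pm1\}^m$ has $\mathbb E\chi_S=z_S$ for all these $S$.* Otherwise, separation gives a nonnegative function $P=b_0+\sum_S b_S\chi_S$ with $b_0+\sum_S b_Sz_S<0$. Functions of degree at most $k$ on the uniform cube satisfy $\|P\|_2\le e^k\|P\|_1$ (O'Donnell, 2014, Theorem 9.22). Thus $|\sum_S b_Sz_S|\le e^{-k}\|P\|_2\le\|P\|_1=b_0$, a contradiction.

Let $\mu_r$ be the $r$-th moment of the uniform law on $\{0,1/k,\dots,1\}$. Since the Vandermonde matrix is invertible, there is $\delta=\delta(k)\in(0,1]$ such that, for each $y\in[-\delta,\delta]^k$, some law on this set has moments $\mu_r+y_r$ for $1\le r\le k$.

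Put $p_0=e^{-k}/4$, and choose $L=L(k)\ge1/\delta$ with $\delta^{-k}L^{1-k}\le p_0$. Let
$$p=L\big(\varepsilon+(\varepsilon\sqrt m)^\kappa\big).$$
If $p>p_0$, use alarm probability $1\le p/p_0$ instead, read $\eta$, and return independent signs. Otherwise set $t=\varepsilon/(\delta p)\le1$.

*With an alarm,* read $\eta$ and put $y_r=\eta^r/(pt^r)$, so that $|y_r|\le(\delta p)^r/p\le\delta$. Draw $W$ with moments $\mu_r+y_r$, and return conditionally independent signs of mean $tW$. For $|S|=r$, this gives $\mathbb E\chi_S=t^r\mu_r+\eta^r/p$.

*Without an alarm,* use a law with $\mathbb E\chi_S=z_S:=-pt^r\mu_r/(1-p)$ for $|S|=r$. It does not depend on $\eta$, and the mixture has the required moments.

It remains to check that this law exists. Since $\kappa(k-1)=k$,
$$p(t\sqrt m)^k=\delta^{-k}(\varepsilon\sqrt m)^kp^{1-k}\le\delta^{-k}L^{1-k}\le p_0.$$
Together with $p\le p_0$, this gives $p(t\sqrt m)^r\le p_0$ for $0\le r\le k$. Therefore
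$$\sum_Sz_S^2\le4\sum_{r=1}^k\frac{p^2(mt^2)^r}{r!}\le4(e-1)p_0^2\le e^{-2k}.\qquad∎$$

**Lemma 11 (Cluster generator).** *For $0<\varepsilon\le\varepsilon_0(k)$, there is a power of two $m\ge\varepsilon^{-1/(k-1)}/C(k)$ and a lazy generator with $|V|=m/2$, length $m$ and $p\le C(k)\varepsilon$.*

**Proof.** Let $W$ be uniform on $\{1/k,\dots,1\}$. These points are distinct and nonzero, so there is a function $h$ with
$$\mathbb E[h(W)W]=1,\qquad\mathbb E[h(W)W^r]=0\quad(2\le r\le k).\tag{2}$$
Put $\Gamma=2k\max|h|$ and $\varepsilon_0=2^{1-k}/\Gamma$. Let $m\ge2$ be the largest power of two for which $\rho:=m^{1-k}\ge\Gamma\varepsilon$. Then $\rho<2^{k-1}\Gamma\varepsilon$, which gives the bound on $m$.

Identify both $V\times\{\pm1\}$ and the set of output positions with the field $\mathbb F_m$. Let $u$ be the uniform law on $V\times\{\pm1\}$, and put $\theta(v,\sigma)=\sigma\eta_v$. The target law is $(1+\theta)u$, and $\theta$ has mean zero under $u$.

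*Step 1: the first-order term.* Fix $|\tau|\le2k$. Draw $W$ and, independently, a polynomial $\Pi$ over $\mathbb F_m$ of degree less than $k$ with uniform coefficients. Its values are $k$-wise independent and uniform.

With probability $\rho$, all its non-constant coefficients vanish. In that case, redraw its constant coefficient from the law $(1+\tau h(W)\theta/\rho)\,u$. This is a probability law because $\rho\ge\Gamma\varepsilon$. To sample it, choose $v$ uniformly, read $\eta_v$, and draw the sign.

Now, independently for each position $i$, let $Y_i=\Pi(i)$ with probability $W$, and otherwise draw $Y_i$ from $u$. For a set $I$ of at most $k$ positions, the law of $(Y_i)_{i\in I}$ is
$$u^{\otimes I}+\tau\,\mathbb E\Big[h(W)\sum_zu(z)\theta(z)\big(u+W(\delta_z-u)\big)^{\otimes I}\Big],$$
where $\delta_z$ is the point mass at $z$. Expand the tensor product in powers of $W$. The term of degree zero vanishes because $\theta$ is centered, and the terms of degree at least two vanish by (2). Also $\sum_zu(z)\theta(z)(\delta_z-u)=\theta u$. So the density with respect to $u^{\otimes I}$ is
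$$1+\tau\sum_{i\in I}\theta(y_i).\tag{3}$$

*Step 2: the full product.* Write $(k)_r=k(k-1)\cdots(k-r+1)$. Draw $\xi\in\{\pm1\}^k$ with density
$$1+\sum_{\emptyset\ne J\subseteq\{1,\dots,k\}}\frac{2^{-|J|}}{(k)_{|J|}}\prod_{l\in J}\xi_l$$
with respect to the uniform law. This is positive, since the coefficients in the sum add up to at most $e^{1/2}-1<1$. With $\tau_l=2k\xi_l$, we have
$$\mathbb E\prod_{l\in J}\tau_l=\frac{k^{|J|}}{(k)_{|J|}}.\tag{4}$$
Given $\xi$, run Step 1 independently with each of $\tau_1,\dots,\tau_k$. Each position $i$ picks an independent uniform $l_i\in\{1,\dots,k\}$ and outputs its value in run $l_i$. By (3), given $\xi$ and these choices, the outputs in $I$ have density
$$\prod_{l=1}^k\Big(1+\tau_l\sum_{i\in I:\,l_i=l}\theta(y_i)\Big)=\sum_{S\subseteq I}\mathbf 1\{(l_i)_{i\in S}\text{ are distinct}\}\prod_{i\in S}\tau_{l_i}\theta(y_i).$$
The indicator has mean $(k)_{|S|}/k^{|S|}$, which cancels (4). The unconditional density is therefore $\prod_{i\in I}(1+\theta(y_i))$, as required.

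The alarm is the event that at least one of the $k$ runs redraws its constant coefficient. Its probability is $p=1-(1-\rho)^k\le k\rho$, whatever $\eta$ is. Given an alarm bit, the generator draws the $k$ polynomials from their conditional law and proceeds as above. Each redraw reads one uniformly chosen entry of $\eta$, and nothing else is read. ∎

### A.3 The weights of the levels

**Lemma 12.** *If $\omega>1$, then*
$$\sum_{j_0<j\le j_1}\frac{G_j}{w_j^2}\le C,\qquad \max_{j_0<j\le j_1}\varepsilon_j\le C\omega^{-\alpha/3},$$
*and $K_j\le M$ at every coin level.*

**Proof.** We first show that $\sum_jG_j^{1/3}\le C$. The $x_j$ increase with ratio $2^d$ and lie in $(\omega,2^d\omega^\gamma)$. Put $x_*=\omega^{\gamma/\kappa}$.

At a cluster level, $x_j>x_*$. Since $1-\kappa\alpha\le1/\gamma$,
$$G_j\le(x_j/\omega^\gamma)^{1/\gamma}+(x_*/x_j)^{\kappa\alpha}.\tag{5}$$

Coin levels exist only if $\kappa<\gamma$, and then $\kappa<2$. From $\alpha\ge(1-1/\gamma)/\kappa$ and $\gamma\le\kappa+1$, we obtain
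$$1-\alpha\le\frac{\gamma(\kappa-1)+1}{\kappa\gamma}\le\frac\kappa\gamma,\qquad 1+\alpha\gamma-\frac\gamma\kappa\ge1-\frac1\kappa>0.\tag{6}$$
The second inequality gives $x_*\le\omega^{1+\alpha\gamma}$. Since $M/K_j=\omega^{1+\alpha\gamma}/x_j$, we have $K_j\le M$ at coin levels.

Write $x_j=\omega^t$ with $1<t\le\gamma/\kappa$. The second summand of $G_j$ is $\omega^{y(t)}$, where
$$y(t)=t-1+\frac\kappa2\big(1+\alpha\gamma-(1+2\alpha)t\big).$$
This function is affine, and
$$y(1)=\frac{\kappa\alpha(\gamma-2)}2\le0,\qquad y(\gamma/\kappa)=-\Big(1-\frac\kappa2\Big)\Big(1+\alpha\gamma-\frac\gamma\kappa\Big)<0.$$
So $y(t)\le-\delta(t-1)$ on this interval, for some $\delta=\delta(\alpha,k)>0$. With the first inequality in (6), this gives
$$G_j\le(x_j/x_*)^{\kappa/\gamma}+(\omega/x_j)^\delta.\tag{7}$$

Each of the four terms in (5) and (7) is bounded by a constant on its range of levels, and is geometric in $j$ with a fixed ratio different from $1$. Hence $\sum_jG_j^{1/3}\le C$, and
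$$\sum_j\frac{G_j}{w_j^2}=4\Big(\sum_jG_j^{1/3}\Big)^3\le C.$$
Finally, $x_j\ge\omega\ge1$ implies $G_j\ge x_j^{-2\alpha}$ at both kinds of level. Thus $w_j\ge x_j^{-2\alpha/3}/C$ and $\varepsilon_j\le Cx_j^{-\alpha/3}$. ∎

### A.4 Proof of Theorem 4

By Lemma 12, we can choose $\omega_0\ge k$ so that $\omega\ge\omega_0$ implies $\varepsilon_j\le\min\{1,\varepsilon_0\}$ for all $j$, and $4A\omega^{-\alpha}\le1$. We first treat this case.

**Algorithm 1 is well defined.** The generators exist by Lemmas 10 and 11. We have $p_\infty\le1$ and $|f-f_{j_1}|\le cp_\infty/4$, so Step 5 uses valid probabilities. Also $|f-f_{j_0}|\le c/4$, so $c/4\le g\le f$.

Since $M\ge\nu\ge\omega\ge k$, there are at most $30\max\{k,cN\}\le60M$ active slots. Level $j$ therefore has at most $B_j$ batches.

**Independence.** Fix at most $k$ slots. Their labels, which record activity, level and group, are i.i.d. Condition on the labels of all slots, which determine the batches.

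The chosen slots meet at most $k$ batches. The alarms of these batches are independent with the prescribed probabilities, so the batches have independent outputs. Within each batch, the chosen slots are independent by Definition 3. Thus the chosen slots are conditionally independent, and the law of each depends only on its own label. Averaging over the labels shows that they are i.i.d. Step 6 preserves this.

**Marginals.** Before Step 6, a slot of finite level $j$ holds a point with sub-probability density
$$\frac1{DK_j}\sum_v\frac{1+\eta_v}2\,\phi_v=\frac12+\frac{f_j-f_{j-1}}{c\,w_j}.$$
At level $\infty$, this density is $\frac12+(f-f_{j_1})/(cw_\infty)$. A slot has level $j$ with probability $cw_j$, and the weights, including $w_\infty$, sum to $1$. Summing over levels gives
$$c/2+f-f_{j_0}=f-g.$$
Since $\int f=1$, the slot is empty with probability $\int g$. Step 6 adds exactly $g$, so the final density is $f$.

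**Budget.** Recall that $K_j=\nu x_j/\omega$ and $M=\nu\omega^{\alpha\gamma}$. At a coin level, $B_j\le(D+60)K_j$ and $m_j\le2M/K_j$. Using $\kappa\le2$ and $w_j\le1$,
$$B_jp_j\le CK_j\Big(\varepsilon_j+\big(\varepsilon_j\sqrt{M/K_j}\big)^\kappa\Big)\le C\nu\,G_j/w_j^2.$$
At a cluster level, $B_j\le D+(2DK_j+60M)/m_j$ and $p_j/m_j\le C\varepsilon_j^\kappa$, so
$$B_jp_j\le D+C(K_j+M)\varepsilon_j^\kappa\le D+C\nu\,G_j/w_j^2.$$
At level $\infty$, $B_\infty p_\infty\le4A(1+60M)\omega^{-\alpha\gamma}\le C\nu$.

There are at most $2+\log_2\nu$ levels. Each alarm costs at most $2Dk$ evaluations, and $f_{j_0}$ costs $D\nu$. By rationing and Lemma 12, every run makes at most
$$D\nu+60Dk\sum_j(k+B_jp_j)\le C\nu$$
evaluations. The labels, alarms, positions read and points $X$ do not depend on $f$, so the sampler is non-adaptive. Since $\omega^\alpha=c\nu^\alpha\ge1$, it returns
$$N\ge M/c=\nu^{1+\alpha}(c\nu^\alpha)^{\gamma-1}\ge\Psi_k(\nu,c)/2$$
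samples.

**Algorithm 2.** Here $0\le f-g\le p$ and $\int g\ge1-p>0$. The slots are $k$-wise independent because their alarms are. Each has sub-probability density $f-g$ before completion, and density $f$ afterwards. The sampler is non-adaptive, and its number of evaluations is at most
$$D\nu+30\max\{k,Np\}\le(D+120A)\nu+30k.\tag{8}$$
When $\omega<\omega_0$, we have $N\ge\nu^{1+\alpha}\ge\Psi_k(\nu,c)/C$.

**Choice of $j_0$.** Both algorithms cost at most $C_1\nu$, for a constant $C_1$ independent of $c$. Take the largest $j_0$ with $C_1\nu\le n$. For $n\ge n_0$, it exists and satisfies $2A\nu^{-\alpha}<1$. Since $n\le2^dC_1\nu$, we have $\Psi_k(n,c)\le C\Psi_k(\nu,c)$. ∎

## Appendix B. Proof of Theorem 5

### B.1 Setting

Let $U=[0,1/3]^d$ and $U'=[2/3,1]^d$. Fix a smooth, nonzero, $(s,1/2)$-Hölder function $\psi:\mathbb R^d\to[0,1]$ with compact support in $(0,1)^d$.

Call $K$ *admissible* if $K=m^d$ with $m$ a positive multiple of $3$. For a cube $Q$ of the grid of side $1/m$, with lower corner $x_Q$, put
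$$\psi_Q(x)=m^{-s}\psi\big(m(x-x_Q)\big).$$
This function is $(s,1/2)$-Hölder and has integral $K^{-1-\alpha}\int\psi$. For $Q\subset U$, let $Q'$ be the corresponding translate in $U'$.

### B.2 A bound at a fixed density

We compare two runs that differ on a rarely queried block, as in the block sensitivity method of Nisan (1991).

**Lemma 13.** *Let $0<\zeta\le H$ and $\beta\ge0$. Let $f_0\ge c$ be an $(s,H-\zeta)$-Hölder density with $f_0\le\beta$ on $U$ and $f_0\ge c+\zeta$ on $U'$. If a $k$-perfect sampler on $\mathcal F$ makes at most $n\ge1$ evaluations in expectation on $f_0$, then*
$$N\le C(s,d,k,\zeta)\,\Psi_k(n,\beta).$$

**Proof.** Constants in this proof depend only on $s,d,k,\zeta$. Take an admissible $K\ge16\cdot3^dn$. There are $K/3^d$ grid cubes in $U$. For one of them, $Q$, the event $\mathcal E$ that the run on $f_0$ evaluates a point inside $Q$ or $Q'$ has probability
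$$p\le3^dn/K\le1/16.$$

The density $f_1=f_0+\zeta(\psi_Q-\psi_{Q'})$ belongs to $\mathcal F$. Run the sampler on $f_0$ and $f_1$ with the same seed, and let $Y_0,Y_1$ be the numbers of outputs in $Q$. The runs coincide outside $\mathcal E$. With $\mu_i=\mathbb EY_i$ and $b=\zeta\int\psi$,
$$\Delta:=\mu_1-\mu_0=bNK^{-1-\alpha}=\mathbb E[(Y_1-Y_0)\mathbf 1_{\mathcal E}],\qquad \mu_0\le\beta N/K.\tag{9}$$

*Case $\gamma=2$.* Pairwise independence gives $\operatorname{Var}Y_i\le\mu_i\le\mu_1$. Center both counts in (9) and apply Cauchy–Schwarz:
$$\Delta\le p\Delta+2\sqrt{p\mu_1}\le\Delta/16+\sqrt{\mu_1}/2.$$
So $\Delta^2\le\mu_1\le\Delta+\beta N/K$, that is,
$$N\le b^{-2}K^{1+\alpha}(b+\beta K^\alpha).$$
The least allowed $K$ is at most $Cn$, which proves the claim.

*Case $\gamma<2$.* Now $1/\gamma=1-\kappa\alpha$. By $k$-wise independence,
$$\mathbb E(Y_1-k+1)_+^k\le\mathbb E\big[Y_1(Y_1-1)\cdots(Y_1-k+1)\big]\le\mu_1^k.$$
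We also have $p^{1/\kappa}\le1/4$. By (9) and Hölder's inequality,
$$\Delta\le\mathbb E[Y_1\mathbf 1_{\mathcal E}]\le(k-1)p+\mu_1p^{1/\kappa}\le(k-1)p+\frac\Delta4+\frac{\beta N}K\Big(\frac{3^dn}K\Big)^{1/\kappa}.$$
The last term is at most $\Delta/4$ provided that $K^{1/\gamma}\ge3^d(4\beta/b)^\kappa n$. The least admissible $K$ meeting both of our conditions satisfies
$$K\le C\big(n+(\beta^\kappa n)^\gamma\big).$$
For this $K$, we have $\Delta\le2(k-1)3^dn/K$, and so $N\le CnK^\alpha$. Since $\kappa\alpha\gamma=\gamma-1$,
$$(\beta^\kappa n)^{\alpha\gamma}=n^\alpha(\beta n^\alpha)^{\gamma-1}.$$
Hence $N\le C\Psi_k(n,\beta)$. ∎

### B.3 Proof of Theorem 5

For (a), apply Lemma 13 with $f_0=1$, $\beta=1$ and $\zeta=\min\{H,1-c\}$.

For (b), fix a smooth density $\varphi$ that vanishes on $U$ and is at least $1$ on $U'$. Let $H_0$ be its $s$-Hölder constant plus $1$. Apply Lemma 13 with $f_0=c+(1-c)\varphi$, $\beta=c$ and $\zeta=1/2$. ∎

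## Appendix C. Proofs for Section 5

**Proof of Theorem 6.** (a) Algorithm 2 is valid for every $c$ and $k$. If $k\le n/60$, then by (8) it has budget $n$ whenever $(D+120A)\nu\le n/2$. The largest such $\nu$ gives the lower bound. The upper bound follows from $N_k(n)\le N_2(n)$ and Theorem 5(b).

(b) Fix the least $j_0$ with $2A\nu^{-\alpha}<1$, and run Algorithm 2 with $n-D\nu$ slots and independent alarms. The outputs are i.i.d. and the budget is $n$. This gives the lower bound.

For the upper bound, we use the polynomial degree of decision trees (Nisan and Szegedy, 1994). Suppose a sampler with budget $n$ has $k,N\ge n+1$. In the notation of Appendix B.1, take distinct cubes $Q_1,\dots,Q_{n+1}\subset U$ of one grid. Put $\zeta=\min\{H,1-c\}/(n+1)$ and
$$f_\sigma=1+\zeta\sum_i\sigma_i(\psi_{Q_i}-\psi_{Q_i'})\in\mathcal F,\qquad\sigma\in\{\pm1\}^{n+1}.$$
With $b=\zeta\int\psi_{Q_1}>0$, independence gives
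$$\mathbb P_{f_\sigma}(X_i\in Q_i\text{ for all }i\le n+1)=\prod_{i=1}^{n+1}(K^{-1}+b\sigma_i).$$
This multilinear polynomial has degree $n+1$.

Each evaluation of $f_\sigma$ depends on at most one $\sigma_i$. For a fixed seed, the indicator of the event is therefore computed by a decision tree of depth at most $n$. It is a sum over leaves of products of at most $n$ factors $(1\pm\sigma_i)/2$, so it has degree at most $n$. The same holds for its average over the seed, a contradiction. ∎

**Proof of Proposition 7.** Use Algorithm 1 with $\omega\ge\omega_0$, and change Step 6 as follows. Each inactive slot independently receives a draw from $g/\int g$ with probability $(\int g)/(1-c)$. All other empty slots stay empty. This probability is valid because $0<g\le f\le1/2\le1-c$.

The analysis in Appendix A.4 used $\int f=1$ only in the completion step. So the slots are now $k$-wise independent, each holds a point with sub-probability density $f$, and each is otherwise empty. Choosing the least sufficient $j_0$ and discarding surplus slots, one such pass serves any $N'\ge1$ slots with at most $CN'^{\,1/(1+\alpha\gamma)}$ evaluations.

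Repeat with fresh randomness on the slots that are still empty. Fix $k$ slots. Given the past, those among them that are still empty receive independent outcomes with the same law. They therefore evolve as independent rejection samplers, and their final values are independent with density $f/\int f$.

After $t$ passes, the expected number of empty slots is at most $N(1-c)^t$. By Jensen's inequality, the expected total cost is at most
$$C\sum_{t\ge0}\big(N(1-c)^t\big)^{1/(1+\alpha\gamma)}\le CN^{1/(1+\alpha\gamma)}.\qquad∎$$
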